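# Single and Multiple Allocation *p*-Hub Center Problems on Networks with Few Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a *p*-hub center problem, all traffic is routed through *p* hubs, travel between hubs is discounted by a factor α, and the longest origin–destination route is to be made as short as possible. Ernst, Hamacher, Jiang, Krishnamoorthy and Woeginger gave NP-hardness proofs for the single allocation problem, the multiple allocation problem, and single allocation to given hubs. We determine exactly how many independent cycles a network needs for each of these results to hold. Costs are shortest path distances in a connected graph whose nodes are all origins, destinations and, unless the hubs are given, potential hubs. The discount factor is any fixed rational number with 0 < α < 1. Both single allocation problems can be solved in polynomial time on graphs with at most two independent cycles, and are strongly NP-hard with three. The multiple allocation problem can be solved in polynomial time on trees, and is strongly NP-hard on graphs with one cycle.

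**Keywords:** Hub center, Network location, Cyclomatic number, NP-hard.

## 1 Introduction

Express carriers collect shipments at a few hubs and move them between hubs on fast links. When the service is sold with a delivery guarantee, the quality of the network is measured by its slowest route. This leads to the *hub center* problem of O'Kelly and Miller [13] and Campbell [5]. A survey of hub location is given in [1].

Kara and Tansel [12] prove that the single allocation problem is NP-hard. Ernst et al. [6] reformulate it in terms of hub radii and prove hardness for multiple allocation. Using independent transversals, they also show that single allocation stays hard when the hubs are given. All these reductions encode an unrestricted graph in the cost matrix.

Classical location problems become easy on networks that resemble trees. The *p*-center problem, for instance, is polynomially solvable for every fixed treewidth [8]. Less is known about hub centers. Iyer and Ratliff [9] give polynomial algorithms on trees for closely related models in which customers are allocated to local centers. Campbell, Lowe and Zhang [4] identify polynomial cases of allocation to given hubs. Benedito, Melo and Pedrosa [2] study undiscounted multiple allocation with an arbitrary set of demand pairs, and obtain hardness of approximation on planar graphs and W[1]-hardness for the parameter pathwidth. Jaehn and Jost [10] treat hub covering on general graphs. We know of no earlier NP-hardness result for the problems of [6] on graphs of bounded treewidth. We prove hardness under a much stronger restriction.

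Let $G=(V,E)$ be a connected graph with $N$ nodes, positive rational edge lengths and shortest path distance $d$. Its number of independent cycles, or *cyclomatic number*, is $|E|-N+1$. Throughout, $\alpha\in(0,1)$ is a fixed rational number and $\beta=1-\alpha$. A *route* $(i,k,l,j)$ through hubs $k$ and $l$, which may coincide, costs
$$d(i,k)+\alpha d(k,l)+d(l,j).$$
The value of a solution is the largest route cost over all $i,j\in V$, including $i=j$. We use the problem names of [6]. In USApHCP one chooses $p$ nodes as hubs and allocates each node to one hub, which it uses for all its routes. HCSAP is the same problem with the hubs given. In UMApHCP one chooses $p$ nodes as hubs, and each pair uses its cheapest route. Our results are as follows.

| Cyclomatic number at most | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| USApHCP and HCSAP | polynomial | polynomial | polynomial | strongly NP-hard |
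| UMApHCP | polynomial | strongly NP-hard | strongly NP-hard | strongly NP-hard |

Two consequences of the triangle inequality will be used often. If $k'$ lies on a shortest path from $i$ to $k$, then for every $x$
$$d(i,k')+\alpha d(k',x)\le d(i,k)+\alpha d(k,x). \tag{1}$$
Moreover, the cost of the route $(i,k,l,j)$ is at least
$$d(i,k)+\alpha d(k,j)+\beta d(l,j)\ \ge\ \alpha d(i,j)+\beta\big(d(i,k)+d(l,j)\big). \tag{2}$$
By (1), making a node a hub and allocating it to itself never increases the value. We may therefore ask for at most $p$ hubs, and need not insist that hubs be allocated to themselves.

Sections 2 and 3 contain the algorithms for single and multiple allocation. Section 4 gives the matching hardness results, and Section 5 concludes.

## 2 The single allocation problem

Fix a target value $z$. A *ball* is a pair $(k,r)$, where $k$ is a permitted hub location, $r\in\{d(k,i):i\in V\}$ and $2r\le z$. It covers the nodes within distance $r$ of $k$. Two balls $(k,r)$ and $(l,r')$ *conflict* if $r+r'+\alpha d(k,l)>z$. A *cover* is a conflict-free family of balls that covers $V$.

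A solution of value at most $z$ exists if and only if there is a cover with at most $p$ balls. This is the radius formulation of [6]. In one direction, let the radius of a hub be the distance to the farthest node allocated to it. In the other, allocate each node to the center of a ball covering it. The optimal value is one of $O(N^4)$ route costs, so it suffices to treat a fixed $z$.

**Definition 2.1** *A set $A\subseteq V$ has* width *at most $q$ if $A$ and $V\setminus A$ can each be partitioned into at most $q$ parts, $A_s$ and $B_t$, such that on every product $A_s\times B_t$ the distance has the form $d(u,v)=g_{st}(u)+h_{st}(v)$. A* decomposition of width $q$ *builds $V$ from its singletons by repeatedly uniting two disjoint sets, and uses only sets of width at most $q$.*

The following dynamic program adapts the neighbourhood equivalence method of Bui-Xuan, Telle and Vatshelle [3].

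**Proposition 2.1** *Given a decomposition of width $q$, a smallest cover can be found, or shown not to exist, in time $N^{O(q^2)}$.*

**Proof.** Let $A$ be a set of the decomposition and $F$ a family of balls centered in $A$. The *trace* of $F$ consists of the nodes outside $A$ that $F$ covers and the balls centered outside $A$ that conflict with a member of $F$.

For each $s,t$, select among the members of $F$ centered in $A_s$ one that maximizes $r-g_{st}(k)$ and one that maximizes $r+\alpha g_{st}(k)$. These at most $2q^2$ balls have the same trace as $F$. Since there are at most $N^2$ balls, there are $N^{O(q^2)}$ traces. By symmetry, we can list in time $N^{O(q^2)}$ all sets $U$ that arise as the part of $A$ covered by a family centered outside $A$.

Call a list of conflict-free families centered in $A$ *representative* if, in every cover, the balls centered in $A$ can be exchanged for a member of the list to give a cover that is no larger. For a singleton, the empty family and the single balls form such a list. For $A=A'\cup A''$, take all conflict-free unions of a member of the list of $A'$ and a member of the list of $A''$. Two successive exchanges show that this list is representative.

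Now prune the list. For each trace $\tau$ and each set $U$ as above, keep one smallest member that has trace $\tau$ and covers $A\setminus U$, if there is one. The result is still representative: given a cover whose part centered in $A$ is in the unpruned list, let $\tau$ be the trace of that part and let $U$ be the subset of $A$ covered by the other balls. All lists thus have size $N^{O(q^2)}$, and the list of $V$ contains a smallest cover if a cover exists. ∎

**Proposition 2.2** *USApHCP and HCSAP can be solved in polynomial time if every block of $G$ has cyclomatic number at most two. In particular, this holds if $G$ has cyclomatic number at most two.*

**Proof.** We construct a decomposition of width 13.

Consider first one block on its own. It consists of at most three internally disjoint paths between two nodes $a$ and $b$. Assign $a$ and $b$ to one of these paths and put $m=d(a,b)$. For a node $u$ on a path of length $\ell$, let $\xi(u)\in[-\ell/2,\ell/2]$ be its position relative to the midpoint, increasing towards $b$. Cut each path into the four pieces
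$$\xi<-m/2,\qquad -m/2\le\xi<0,\qquad 0\le \xi\le m/2,\qquad \xi>m/2 .$$
Put $\kappa=\xi+(\ell+m)/2$ on the first piece and $\kappa=|\xi|$ on the others, and sort the nodes of the block by $\kappa$. We claim that every initial segment $A$ has width at most 12 in the block, with the parts determined by the pieces. Let $u\in A$ and $v\notin A$ range over two fixed pieces, so that $\kappa(u)\le\kappa(v)$.

Suppose that the pieces lie on different paths. Then
$$d(u,v)=\min\{d(u,a)+d(a,v),\ d(u,b)+d(b,v)\}.$$
The smaller term is determined by the sign of $\varphi(u)+\varphi(v)$, where $\varphi=d(\cdot,a)-d(\cdot,b)$. Now $\varphi$ is $2\xi$ truncated to $[-m,m]$, so $|\varphi|=\min\{2\kappa,m\}$ and $|\varphi(u)|\le|\varphi(v)|$. Since $\varphi(v)$ does not change sign on a piece, the same term always attains the minimum.

Suppose that the pieces lie on the same path. Then
$$d(u,v)=\min\{|\xi(u)-\xi(v)|,\ \ell+m-|\xi(u)-\xi(v)|\}.$$
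The sign of $\xi(u)-\xi(v)$ is fixed, because $\kappa$ is strictly monotone on each piece. The first term attains the minimum unless the two pieces are the first and the last. In that case $|\xi(u)-\xi(v)|-(\ell+m)/2$ equals the $\kappa$-value of the node in the last piece minus that of the node in the first, and this does not change sign. The claim follows.

Now root $G$ at any node, and call the node of a block closest to the root its *top*. Let $V_v$ consist of $v$ and the nodes that $v$ separates from the root, with $V_v=V$ for the root. For a block $B$ with top $v$, build $V_B=\bigcup_{u\in B\setminus\{v\}}V_u$ by adding the sets $V_u$ in the order found above. Build $V_v$ from $\{v\}$ by adding, one at a time, the sets $V_B$ of the blocks with top $v$.

Sets of the second kind can be left only through $v$, so they have width one. For sets of the first kind, let $\pi(x)$ be the node of $B$ nearest to $x$. Whenever $\pi(x)\ne\pi(y)$,
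$$d(x,y)=d(x,\pi(x))+d(\pi(x),\pi(y))+d(\pi(y),y).$$
Give $v$ a part of its own and take the preimages of all parts under $\pi$. This shows that the width is at most 13, and Proposition 2.1 applies. ∎

## 3 The multiple allocation problem

In this section $G$ is a tree with $N\ge2$, and $z$ is again fixed. A hub set is *feasible* if every pair of nodes has a route of cost at most $z$. We regard edges as line segments.

Relative to a point $o$ of the tree, a node $i$ is *near* if $d(i,o)\le z/2$ and *far* otherwise. A hub $k$ *serves* $i$ if
$$d(i,k)+\alpha d(k,o)\le z/2. \tag{3}$$
Any two served nodes have a route of cost at most $z$. A near node is served by every hub on its path to $o$.

**Proposition 3.1** *One can compute $O(N^3)$ points such that every feasible hub set serves all far nodes relative to at least one of them.*

**Proof.** Fix a feasible hub set. Let $S_i$ be the set of points $o$ relative to which $i$ is near or served. It is the union of the closed ball of radius $z/2$ around $i$ and finitely many closed balls with centers in that ball. Hence $S_i$ is closed and connected.

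On a route of cost at most $z$ from $i$ to $j$, the point at which half of the cost has been spent lies in $S_i\cap S_j$. By the Helly property of subtrees, $\bigcap_i S_i$ is nonempty. It contains a node or a boundary point of some $S_i$. Such a boundary point satisfies $d(i,o)=z/2$, or satisfies (3) with equality for some node $k$. Each of these $O(N^2)$ equations has at most one solution on each edge. ∎

Fix one of these points $o$ and root the tree at it. Write $u\wedge v$ for the lowest common ancestor, and count each node among its own ancestors. For a far node $i$, let $T_i$ be the set of nodes $k$ satisfying (3). We discard $o$ if some $T_i$ is empty. By (1), the points $k$ satisfying (3) form a connected set, and this set avoids $o$. Thus $T_i$ is a subtree and is closed under $\wedge$.

Repeatedly select a remaining subtree $T_i$ whose top node is deepest, and remove all subtrees containing that node. This standard greedy procedure selects pairwise disjoint subtrees $D_1,\dots,D_q$ whose $q$ top nodes meet every $T_i$.

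Fix also a set $R$ of nodes. A tuple $h\in D_1\times\dots\times D_q$ is *good for* $(i,j)$ if the hubs $\{h_1,\dots,h_q\}\cup R$ offer a route of cost at most $z$ from $i$ to $j$, and serve each of $i,j$ that is far.

**Proposition 3.2** *If $h$ and $h'$ are good for $(i,j)$, then so is the tuple with entries $m_s=h_s\wedge h'_s$.*

**Proof.** Let $H$, $H'$ and $M$ be the three hub sets, each including $R$. Call a hub $k$ *replaceable for* a node $v$ if $M$ meets the path from $v$ to $k$. The hubs in $R$ are always replaceable. If $k\in\{h_s,h_s'\}$ is not replaceable for $v$, then $m_s$ is a proper ancestor of $v\wedge k$. In particular, $v$ then has an ancestor in $M$.

We claim that, for each $v$, all hubs of $H$ are replaceable or all hubs of $H'$ are. Suppose that neither $h_s$ nor $h'_t$ is replaceable. If $s=t$, the higher of $v\wedge h_s$ and $v\wedge h'_s$ is a common ancestor of $h_s$ and $h_s'$ strictly below $m_s$, which is impossible. If $s\ne t$, then $m_s$ and $m_t$ are distinct ancestors of $v$, and by symmetry we may assume that $m_t$ is the lower one. The path from $m_s$ down to $h_s$ contains $v\wedge h_s$. It lies in $D_s$ and therefore avoids $m_t$. So $m_t$ lies between $v\wedge h_s$ and $v$, which makes $h_s$ replaceable. This proves the claim.

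By the claim and (1), $M$ serves each of $i,j$ that is far. If both $i$ and $j$ have an ancestor in $M$, then both are served and the required route exists. Otherwise, say $i$ has none. Then all hubs of $H\cup H'$ are replaceable for $i$. Choose one of $H,H'$ whose hubs are all replaceable for $j$, and apply (1) at both ends of its route. ∎

**Proposition 3.3** *UMApHCP can be solved in polynomial time on trees.*

**Proof.** We try each point $o$ of Proposition 3.1. If $p<q$, no $p$ hubs serve all far nodes, and we discard $o$. If $p\ge q+2$, take the $q$ top nodes and both ends of an edge containing $o$. These hubs serve every node, so they are feasible.

Otherwise $p-q\in\{0,1\}$. Every set of at most $p$ hubs that serves all far nodes has the form $\{h_1,\dots,h_q\}\cup R$ with $h_s\in D_s$ and $|R|\le p-q$. We enumerate $R$ and look for a tuple that is good for all pairs. For $q=0$ this is a direct check. For $q\ge1$ we use the consistency method for constraints closed under a semilattice operation [11], as follows.

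Start with $D'_s=D_s$. Delete $k$ from $D'_s$ whenever some pair has no good tuple in $D_1'\times\dots\times D_q'$ with $h_s=k$. The test takes polynomial time, since goodness is witnessed by at most four hubs. No tuple that is good for all pairs is ever lost, so none exists if some $D'_s$ becomes empty.

Suppose that the process stops with all $D'_s$ nonempty. For any pair, apply $\wedge$ componentwise to all its remaining good tuples. The result has the lowest common ancestor of $D'_s$ as its $s$-th entry, so it does not depend on the pair. By Proposition 3.2 it is good for all pairs, and it gives a feasible hub set. ∎

## 4 Computational complexity

Both reductions start from 3-SAT [7], with $n\ge3$ variables and $m\ge1$ clauses, each on three distinct variables.

### 4.1 Terminals and allowances

It is convenient to let the cost limit depend on the pair. In the *allowance version* of each problem, some nodes are *terminals* and each terminal $x$ has an *allowance* $w(x)$. A solution is *admissible* if the route between any two terminals $x,y$, including $x=y$, costs at most $w(x)+w(y)$. Other routes are unrestricted.

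**Proposition 4.1** *For each of the three problems, deciding whether an admissible solution exists reduces in polynomial time to the ordinary problem. The reduction only adds leaves to the graph.*

**Proof.** Let $D$ be the diameter, $W=\max_x|w(x)|$ and $Z=3D+W+1$. Attach $p+1$ leaves to each terminal $x$ by edges of length $Z-w(x)$, and ask for value at most $2Z$.

Given an admissible solution, let each new leaf use the routes of its neighbour. Routes between new leaves cost at most $2Z$, and all others cost at most $Z+W+3D\le 2Z$.

Conversely, take a solution of value at most $2Z$. Each terminal $x$ has a new leaf $x'$ that is not a hub. Let $\pi$ map each new leaf to its neighbour and fix the old nodes. For all hubs $k,l$,
$$d(x',k)\ge Z-w(x)+d(x,\pi(k)),\qquad d(k,l)\ge d(\pi(k),\pi(l)).$$
Hence moving the hubs by $\pi$, and letting $x$ use the routes of $x'$, gives an admissible solution. ∎

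In both constructions below, all lengths and allowances become polynomially bounded integers after multiplication by a common factor of size $O(n)$. Proposition 4.1 preserves this property, so the reductions prove strong NP-hardness.

### 4.2 Complexity of the single allocation problems

As in [6], an allocation will encode an independent transversal. Here, however, the conflicts cannot be written into the cost matrix. We place conflicting hubs at antipodal points of a cycle instead. In a suitably weighted $K_4$, four successive antipodal steps return to the original edge at a shifted position. This allows truth values to be copied to arbitrarily many places.

**Proposition 4.2** *For every fixed rational $\alpha\in(0,1)$, USApHCP and HCSAP are strongly NP-hard on graphs obtained from a subdivision of $K_4$ by attaching trees. These graphs have cyclomatic number three.*

**Proof.** *The network.* Put
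$$\delta=5/\beta,\qquad S=(3n+2)\delta,\qquad \Lambda=(4m+4)S.$$
Take $K_4$ on $b_0,\dots,b_3$, with indices modulo 4. The four *long edges* $P_r=b_rb_{r+1}$ have length $2\Lambda$, and the two diagonals have length $2S$. Let $P_r(\xi)$ be the point of $P_r$ reached after travelling $\Lambda+\xi$ from $b_r$.

We only use positions with $|\xi|\le\Lambda-3S$. Two such points on different long edges are at least $6S$ apart, and a path between two such points that contains a whole long edge has length at least $2\Lambda+6S$. Comparing the remaining paths gives
$$
\begin{aligned}
d(P_r(\xi),P_r(\xi'))&=|\xi-\xi'|,\\
d(P_r(\xi),P_{r+1}(\xi'))&=2\Lambda+S-|\xi'-\xi-S|,\\
d(P_r(\xi),P_{r+2}(\xi'))&=2\Lambda+2S-|\xi+\xi'|.
\end{aligned}\tag{4}
$$

Put $y(i,0)=(3i-1)\delta$ and $y(i,1)=(3i+1)\delta$ for $i=1,\dots,n$. These numbers are distinct and lie in $[2\delta,S-\delta]$. We now create *clients*, each with its own *group* of designated hubs, and give each designated hub $k$ a number $f(k)$.

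- For $r=3,\dots,4m$ and each variable $i$, there is a client at $P_r(rS+3i\delta)$. Its group consists of the *variable hubs* $h(r,i,e)=P_r(rS+y(i,e))$ for $e=0,1$. They have $f=\Lambda+S/2$.
- For clause $j=1,\dots,m$, there is a client at $P_2(-4jS)$. Its group has one *clause hub* for each literal. If the literal requires variable $i$ to have value $e$, put $y=y(i,1-e)$ and $t=(S-y)/(1+\alpha)$. The clause hub is a leaf joined to $P_2(-4jS-y)$ by an edge of length $t$, and it has $f=\Lambda+3S/2+t$.

Subdivide the long edges at all points named. Every edge then has length at least $\delta/2$. Let $H$ be the set of designated hubs and put $p=|H|$. For HCSAP, the given hub set is $H$.

*Partners.* For $k,l\in H$ let $\sigma(k,l)=f(k)+f(l)-d(k,l)$. Writing $\xi,\xi'$ for the positions of the hubs or of their points of attachment, (4) gives the following values.

| Hubs | $\sigma$ |
|---|---|
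| variable hubs on $P_r$ and $P_{r+1}$ | $\lvert\xi'-\xi-S\rvert$ |
| variable hubs on $P_r$ and $P_{r+2}$ | $\xi+\xi'-S\ge S$ |
| variable hubs on the same long edge | at least $S$ |
| a clause hub and a variable hub on $P_0$ | $\lvert\xi+\xi'\rvert$ |
| any other pair containing a clause hub | at least $S$ |

Call $k,l$ *partners* if $\sigma(k,l)=0$. The partners are exactly the pairs $h(r,i,e),h(r+1,i,e)$, and the pairs formed by $h(4j,i,1-e)$ and the hub of a literal of clause $j$ that requires variable $i$ to have value $e$. Every member of $H$ has a partner. All positions are multiples of $\delta$, so $\sigma\ge\delta>2$ for all other pairs, including $k=l$.

An *independent transversal* chooses one hub from every group without choosing two partners. In such a transversal the value $e$ chosen for variable $i$ alternates with $r$, so it is the same for $r=4,8,\dots,4m$. The clause hubs that can then be chosen are exactly those whose literals agree with these values. Hence an independent transversal exists if and only if the formula is satisfiable.

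*Allowances.* For a client $x$ put
$$\mu(x)=\min_{k\in H}\big(d(x,k)+\alpha f(k)\big).$$
This minimum is attained exactly on the group of $x$. For a variable client, the group consists of its two nearest hubs, both at distance $\delta$, and they have the least value of $f$. For a clause client, each hub of the group gives $S+\alpha(\Lambda+3S/2)$, while every other hub gives at least $3S+\alpha(\Lambda+S/2)$.

The terminals are the clients $x$ and the hubs $k\in H$, with
$$w(x)=\mu(x)-\alpha,\qquad w(k)=\alpha(f(k)+1).$$

*From a transversal to a solution.* Put $f'(k)=f(k)-1$ for chosen hubs and $f'(k)=f(k)+1$ for the others. Then $d(k,l)\le f'(k)+f'(l)$ for all $k,l\in H$. Allocate each hub to itself and each client to the chosen hub of its group. A terminal $x$ allocated to $k$ then satisfies $d(x,k)+\alpha f'(k)\le w(x)$. Adding two such inequalities shows that the solution is admissible.

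*From a solution to a transversal.* Take an admissible solution with at most $p$ hubs, located anywhere. Partners $k,l$ have $w(k)+w(l)=\alpha d(k,l)+2\alpha$. By (2), $k$ is allocated to a hub within distance $2\alpha/\beta<\delta/2$, which must be $k$ itself. Thus the hub set is $H$.

Suppose that a client $x$ is allocated to $k$, and let $l$ be a partner of $k$. The condition for the pair $(x,l)$ reads $d(x,k)+\alpha f(k)\le\mu(x)$, so $k$ belongs to the group of $x$. If two clients $x,x'$ were allocated to partners, their route would cost $\mu(x)+\mu(x')>w(x)+w(x')$. The allocation therefore defines an independent transversal. Proposition 4.1 completes the proof. ∎

### 4.3 Complexity of the multiple allocation problem

With multiple allocation, a node can use a hub in its own branch, or travel undiscounted to a hub near its destination. The reduction uses this choice to compare two literal numbers $\mu$ and $\lambda$. The first route is short enough when $\mu<\lambda$, the second when $\mu>\lambda$, and both fail when $\mu=\lambda$. The cycle is needed only to exclude complementary literals. The details are in the appendix.

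**Proposition 4.3** *For every fixed rational $\alpha\in(0,1)$, UMApHCP is strongly NP-hard on connected graphs with exactly one cycle.*

**Corollary 4.1** *Fix a rational $\alpha\in(0,1)$ and an integer $g\ge0$, and assume $\mathrm{P}\ne\mathrm{NP}$. On connected graphs with cyclomatic number at most $g$, each of USApHCP and HCSAP is solvable in polynomial time if and only if $g\le2$, and UMApHCP is solvable in polynomial time if and only if $g=0$.*

**Proof.** Combine Propositions 2.2, 3.3, 4.2 and 4.3. ∎

## 5 Conclusions

For fixed rational $0<\alpha<1$, the hardness results of [6] need three independent cycles under single allocation and only one under multiple allocation. Neither number can be lowered unless P = NP. Thus, although multiple allocation is the easier model when the hubs are given, it is the harder location problem on networks with one or two independent cycles.

The hardness is caused by the cost of travel between hubs. For $\alpha=0$ both location problems reduce to the *p*-center problem [6], which is polynomial on all the graph classes considered here [8]. We have not classified the case $\alpha=1$. Our algorithms serve to locate the boundary of tractability, and their running times are polynomials of high degree.

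## Appendix: Proof of Proposition 4.3

We build an instance of the allowance version and show that it has an admissible solution exactly when the formula is satisfiable.

*The network.* Number the literals $1,\dots,2n$ so that $\lambda$ and $\lambda+n$ are complementary for $\lambda\le n$. Put
$$\delta=\frac{50n}{\alpha\beta},\qquad L=\frac{3\delta}{\alpha\beta},\qquad K_\lambda=L+\frac{8\lambda}{\beta},\qquad A=\frac{3L}{\beta}.$$
Note that $L\ge12\delta$. Take a cycle $v_1,\dots,v_{2n}$ with edges of length $1/n$. Nodes of complementary literals are at distance 1, and all other pairs on the cycle are at distance at most $(n-1)/n$.

The *depth* $\operatorname{dep}(u)$ of a node is its distance from the cycle. We attach the following trees, whose edge lengths are determined by the depths.

- For each literal $\lambda$, a path $v_\lambda,x_\lambda,s_\lambda,t_\lambda$, with new nodes at depths $\alpha L-4\lambda$, $L-\delta$ and $L$.
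- For each clause $C$, a node $c_C$ at depth $L-\delta$ adjacent to $v_1$. For each $\lambda\in C$, a path $c_C,s_{C\lambda},t_{C\lambda}$, with new nodes at depths $K_\lambda$ and $K_\lambda+\delta$.
- Two *anchors* at depth $A$, each adjacent to $v_1$.

The sets $\{s_\lambda,t_\lambda\}$ and $\{s_{C\lambda},t_{C\lambda}\}$ are called *switches*. Let $p$ be the number of switches plus two.

The *excess* of a terminal $y$ at a node $k$ is
$$e(y,k)=d(y,k)+\alpha\operatorname{dep}(k)-w(y).$$
The table defines the terminals and their allowances, and lists the excesses that we need.

| Terminal | Allowance | Excesses |
|---|---|---|
| $x_\lambda$ | $L+1$ | $4\lambda-1$ at $t_\lambda$; at most $-8n$ at $s_\lambda$ |
| $t_\lambda$ | $\alpha L+\beta\delta+\alpha\frac{n-1}{2n}$ | $-\alpha\frac{n-1}{2n}$ at $s_\lambda$; at most $-8n$ at $t_\lambda$ |
| $t_{C\lambda}$ | $\delta+\alpha K_\lambda+4\lambda-3$ | $3-4\lambda$ at $s_{C\lambda}$; at most $-8n$ at $t_{C\lambda}$ |
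| $c_C$ | $\delta+\alpha L+40n/\beta$ | at most $-8n$ at each $s_{C\lambda}$; more than $8n$ at each $t_{C\lambda}$ |
| anchor | $\alpha A+8n$ | $-8n$ at itself |

To check the inequalities, note that $e(c_C,s_{C\lambda})=(8(1+\alpha)\lambda-40n)/\beta$. Moving $k$ from the upper to the lower node of a switch decreases the excess of the lower node by $\beta\delta$. It increases the excess of the terminal just above the switch by $(1+\alpha)\delta$. We also record that
$$\operatorname{dep}(x_\mu)+\operatorname{dep}(t_{C\lambda})-w(x_\mu)-w(t_{C\lambda})=4(\lambda-\mu)+2. \tag{5}$$

*From an assignment to a solution.* Given a satisfying assignment, place hubs at the anchors, at $s_\lambda$ and all $s_{C\lambda}$ for true $\lambda$, and at $t_\lambda$ and all $t_{C\lambda}$ for false $\lambda$. Give each terminal a *home hub*. For $x_\lambda$, $t_\lambda$ and $t_{C\lambda}$ it is the hub of the corresponding switch. For $c_C$ it is $s_{C\lambda}$ for some true $\lambda\in C$. An anchor is its own home hub.

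The route between terminals $y,y'$ through their home hubs $k,k'$ costs at most
$$w(y)+w(y')+e(y,k)+e(y',k')+\alpha\rho,$$
where $\rho\le1$ is the distance between the cycle nodes at which their trees are attached. All excesses at home hubs are at most $8n-1$. This settles every pair containing a terminal of excess at most $-8n$. The remaining terminals are $x_\mu$ for false $\mu$, and $t_\lambda$ and $t_{C\lambda}$ for true $\lambda$.

- For $(t_\lambda,t_{\lambda'})$ the home hubs suffice, because $\rho\le(n-1)/n$.
- For $(t_{C\lambda},t_{\lambda'})$ and $(t_{C\lambda},t_{C'\lambda'})$ the two excesses sum to at most $-1$.
- For $(x_\mu,x_{\mu'})$ with $\mu\le\mu'$, the route through the single hub $t_\mu$ costs at most $2L+1$.
- For $(x_\mu,t_\lambda)$, the route through the single hub $s_\lambda$ costs at most $\alpha L+L+1$.
- For $(x_\mu,t_{C\lambda})$ we have $\mu\ne\lambda$. If $\mu<\lambda$, the excesses sum to $4(\mu-\lambda)+2\le-2$. If $\mu>\lambda$, the route through the single hub $s_{C\lambda}$ costs at most $\operatorname{dep}(x_\mu)+\operatorname{dep}(t_{C\lambda})+1$, which suffices by (5).

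Hence the solution is admissible.

*From a solution to an assignment.* Take an admissible solution with at most $p$ hubs. We first show that
$$\text{every terminal } y \text{ has a hub } k \text{ with } e(y,k)\le 8n. \tag{6}$$
Let $a\ne y$ be an anchor, and let $k$ be the first hub on the route from $y$ to $a$. By (2),
$$d(y,k)+\alpha d(k,a)\le w(y)+\alpha A+8n.$$
Suppose that $k=a$. If $y$ is the other anchor, this gives $\beta A\le8n$. Otherwise it gives $\beta A\le w(y)+8n\le 2L+8n$. Both contradict $\beta A=3L$. So $k\ne a$ and $d(k,a)\ge\operatorname{dep}(k)+A$, which proves (6).

An anchor has excess at least $\beta A-8n>8n$ at every other node, so both anchors are hubs. Let $\{s,t\}$ be a switch and $u$ the neighbour of $s$ towards the cycle. Then $d(s,u)\ge\delta$, and every $k\notin\{s,t\}$ satisfies
$$e(t,k)\ge e(t,u)=e(t,s)+\beta d(s,u)\ge-8n+\beta\delta>8n.$$
Therefore the hubs are the two anchors and exactly one node of each switch. In particular, all hubs have depth at least $L-\delta$. Call a literal $\lambda$ *selected* if $s_\lambda$ is a hub.

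Complementary literals are not both selected. Otherwise every hub is at distance at least $\delta$ from $t_\lambda$ and from $t_{\lambda+n}$. By (2), each route between them costs at least $\alpha(2L+1)+2\beta\delta$, which exceeds $w(t_\lambda)+w(t_{\lambda+n})$ by $\alpha/n$.

It remains to find a selected literal in each clause $C$. A hub outside the tree of $C$ is at distance at least $2(L-\delta)$ from $c_C$, so the excess of $c_C$ there is at least $2L-5\delta>8n$. By (6) and the table, some $s=s_{C\lambda}$ is a hub. Suppose that $\lambda$ is not selected, and consider any route from $x_\lambda$ to $t_{C\lambda}$. By (1) we may assume that its last hub is $s$. Let $k$ be its first hub.

If $k=t_\lambda$, the cost exceeds $w(x_\lambda)+w(t_{C\lambda})$ by at least $(4\lambda-1)+(3-4\lambda)=2$.

Otherwise $d(x_\lambda,k)\ge\operatorname{dep}(x_\lambda)+\operatorname{dep}(k)$. Moreover,
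$$\operatorname{dep}(k)+\alpha d(k,s)\ge K_\lambda .$$
This holds with equality for $k=s$. For another hub in the tree of $C$, the left side is at least $L+2\alpha\delta$. For a hub elsewhere, it is at least $L-\delta+\alpha L$. Both bounds are at least $L+16n/\beta\ge K_\lambda$. The route thus costs at least $\operatorname{dep}(x_\lambda)+K_\lambda+\delta$, which by (5) exceeds the sum of the allowances by 2.

Both cases contradict admissibility, so $\lambda$ is selected. The selected literals therefore extend to a satisfying assignment, and Proposition 4.1 completes the proof. ∎
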